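# Clear preferences under sensor noise: three unknown cells can make every optimal policy uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likhachev and Stentz showed that when sensing is perfect and each piece of missing information has a clearly preferred value, finitely many deterministic searches yield an optimal policy. They asked whether the idea extends to sensor noise and to uncertainty in actuation. We determine how far the optimality guarantee can be extended. Our setting is navigation in a directed graph with unit-cost moves, where each unknown cell is independently blocked with probability 1/2. Certain moves return a reading that is wrong with a fixed rational probability η ∈ (0, 1/4].

Preferences remain clear in this setting, but exact planning falls into three regimes. With one unknown cell, an optimal policy can be found in polynomial time. With two, a computable optimal policy always exists, yet no algorithm finds even an optimal first move on all maps. With three, there is a fixed map on which no computable policy is optimal. If moves can also slip, the last two regimes each begin one cell earlier, and it is undecidable whether the preference for not slipping is clear. These limits concern exact optimality only: nearly optimal policies remain computable.

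## 1. Introduction

A robot in a partially known terrain usually knows what it hopes to see. It would rather find a passage free than blocked. Likhachev and Stentz [1] call this a *clear preference* and use it to reduce probabilistic planning to a series of A\*-like searches. Their basic planner always terminates with an optimal policy [1, Theorem 1]. Their faster planner, PPCP, does so when some optimal policy never reuses a variable known to have its preferred value [1, Theorem 7].

Both guarantees assume perfect sensing and deterministic motion, and Section 10 of [1] proposes dropping these assumptions. The proposal looks promising. A reading of "free" is still better than a reading of "blocked". The terrain is still static, so the robot's belief is described by one number per unknown cell.

We show that the guarantees cannot be recovered by any algorithm, however small the noise. We also find the exact number of unknown cells at which they fail. The table gives the results for the directed, unit-cost maps of Section 2 and any fixed rational error rate η ∈ (0, 1/4].

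| Exactly optimal policy | Noisy sensor | Noisy sensor and slips |
|---|---|---|
| Can be found in polynomial time | 1 cell | 0 cells |
| A computable one exists, but no algorithm always finds it | 2 cells | 1 cell |
| On some fixed map, none is computable | 3 cells | 2 cells |

The last row says more than undecidability. Even a program written specially for that map cannot act optimally on it. All the impossibility results in the table hold with clear preferences, independent hidden variables, and at most one hidden variable per action.

Sections 2 and 3 define the problem and show that its preferences are clear. Section 4 shows how the expected costs of a map can carry out a computation. Section 5 proves the three regimes, and Section 6 adds slips. We end with related work and open questions.

## 2. Navigation with a noisy sensor

**Notations.** Fix a rational η ∈ (0, 1/4] and put λ = η(1−η) ≤ 3/16. A *map* is a directed graph with N vertices, among them a start, a goal and n other vertices called *unknown cells*. Each unknown cell is independently blocked with probability 1/2, and its status never changes.

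Costs are as in [1, Section 5.3]. A move costs 1, except that trying to enter a blocked cell costs 2 and leaves the robot in place. Trying a cell reveals its status, and we then call the cell *resolved*.

Some edges that do not touch unknown cells are *lookouts*, each for one unknown cell. Every traversal of a lookout returns "free" or "blocked". The reading is wrong with probability η, independently of everything else. We require two properties.

- **(M1)** Every vertex has a *safe path* to the goal, that is, one that enters no unknown cell.
- **(M2)** Every edge into an unknown cell has a reverse edge.

A policy assigns a move to each finite history. It is *optimal* if it minimizes the expected cost from the start to the goal. It is *computable* if a Turing machine computes its move at every history that it reaches with positive probability.

**Belief MDP formulation.** For an unresolved cell $u_i$, let $k_i$ be the number of "blocked" readings minus the number of "free" readings. The cells remain independent, and $u_i$ is blocked with probability

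$$p(k_i)=\frac{\rho^{k_i}}{1+\rho^{k_i}},\qquad \rho=\frac{1-\eta}{\eta}\ge 3 .$$

For a resolved cell we set $k_i=\pm\infty$. A belief state consists of the robot's vertex S and the vector k. Its optimal expected cost $v^*$ is less than N, by (M1).

We write $E_if(k)$ for the expectation of f after one reading of $u_i$. For finite $k_i$, the reading changes $k_i$ by ±1, each with positive probability. The probability of moving towards zero depends only on $|k_i|$, and the expectation of $p(k_i)$ is unchanged.

We use two standard facts about problems with positive costs, finitely many moves per state and finite $v^*$ [2,3].

- The function $v^*$ satisfies the Bellman equation. Call a move *optimal* if it attains the minimum there. A policy is optimal exactly when it makes an optimal move at every history that it reaches with positive probability.
- If there are finitely many states, linear programming finds $v^*$ and an optimal policy.

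**Approximation.** Near-optimal planning presents no difficulty.

**Lemma 1.** *At every belief state, $v^*$ can be computed to any given accuracy. For fixed n, a policy within ε of optimal can be found in time polynomial in N and log(1/ε).*

*Proof.* Since $v^*<N$ everywhere, Markov's inequality shows that an optimal policy survives any further 2N moves with probability at most 1/2. Forcing it onto a shortest safe path after H moves therefore adds at most $N2^{-\lfloor H/2N\rfloor}$ to its cost. Dynamic programming finds the best policy that switches in this way. It takes H steps over at most $N(2H+3)^n$ belief states each, and from the start state all numbers have polynomial length. ∎

## 3. Clear preferences under sensor noise

Definition 1 of [1] compares the outcomes of an action, so it carries over directly.

**Definition 1.** Preferences are *clear* if, at every reachable belief state and for every move, the preferred outcome, when it is possible, minimizes the immediate cost plus $v^*$ of the successor. The preferred outcomes are reading "free" and entering a cell successfully.

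**Theorem 1.** *Preferences are clear on every map.*

*Proof.* Regard $v^*$ as a function of the blocking probabilities, and let only $p_i\in[0,1]$ vary. The cost of each policy is affine in $p_i$, so $v^*$ is concave in $p_i$.

A stationary optimal policy for $p_i=1$ never tries $u_i$ and ignores its readings. It has the same cost for every $p_i$, so $v^*$ is largest at $p_i=1$. A concave function with its maximum at the right endpoint is non-decreasing. This settles readings.

For an attempt to enter $u_i$ from S, property (M2) gives

$$1+v^*(u_i;\,p_i=0)\le 2+v^*(S;\,p_i=0)\le 2+v^*(S;\,p_i=1).\qquad∎$$

## 4. Computing with expected costs

We use m unknown cells $u_1,\dots,u_m$ as *clocks*, with counts $k\in\mathbb Z^m$. One more cell $u_c$ is a *coin*, with count j. The coin makes an optimal robot branch at random. Differences between optimal costs at clock count ±t will encode step t of a computation.

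### 4.1. Branching at random

A *network* has finitely many nodes: *terminals* $T_0,\dots,T_m$ and *gates*. Each gate has a finite nonempty set of *options* (i, a, b), where 0 ≤ i ≤ m and a, b are nodes. Cycles are allowed. Let $E_0$ be the identity, let $\varphi_0=0$, and for i ≥ 1 let $\varphi_i(k)=\min(2,4p(k_i))$. The network equations for functions on $\mathbb Z^m$ are

$$f_{T_i}=\varphi_i,\qquad f_g=\lambda\min_{(i,a,b)\text{ option of }g}E_i(f_a+f_b).\tag{1}$$

Since 2λ < 1, they define a contraction. They have a unique bounded solution, with values in [0, 2].

**Lemma 2.** *From a network one can construct a map with m+1 unknown cells, a vertex for each node s, and a constant C such that*

$$v^*(s;\,j=0,k)=C+f_s(k)\quad\text{for all }k\in\mathbb Z^m .$$

*At a gate with j = 0, the optimal moves correspond to the options that attain the minimum in (1). After choosing (i, a, b), an optimal robot has no further freedom in that round. It reads $u_i$ if i ≠ 0 and then reads $u_c$ twice. It proceeds to a on (free, blocked), proceeds to b on (blocked, free), and otherwise leaves the network.*

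*Proof.* Choose an integer L ≥ 20 for which

$$w=\frac{L(1+8\eta^2)}{1-2\lambda}$$

is an integer, and put K = 8L. Then L ≤ w ≤ 2.4L. Two agreeing readings of $u_c$ are both wrong with conditional probability $q=\eta^2/(1-2\lambda)\le 1/10$. Hence

$$Kq\le 0.8L,\qquad L+(1-2\lambda)Kq=(1-2\lambda)w.\tag{2}$$

*The map.* All paths below have new interior vertices.

- The cell $u_c$ has an edge to the goal. For D ∈ {K, 2K}, a vertex $\mathrm{Door}_D$ has an edge into $u_c$ and a path of D edges to the goal.
- $T_0$ has a path of w edges to $\mathrm{Door}_K$.
- For i ≥ 1, $T_i$ has a path of w−2 edges to a new vertex. This vertex has an edge into $u_i$ and a path of 4 edges to $\mathrm{Door}_K$. The cell $u_i$ has an edge to $\mathrm{Door}_K$.
- For each option (i, a, b) of a gate g, a path of L−2 edges leads from g to a new *fork*. Its first edge is a lookout for $u_i$ if i ≠ 0, and its last edge is a lookout for $u_c$. Two lookouts for $u_c$ lead from the fork to new vertices P and Q.
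- At P the robot can *continue* by an edge to a, or *leave* by an edge to $\mathrm{Door}_{2K}$. At Q it can continue by an edge to b, or leave by a path of K+3 edges to the goal.

Property (M1) holds. We add the reverse edges required by (M2). They never help, because they only lead back in front of a cell that has already been crossed.

*Terminals.* Write p = p(j). The value of $\mathrm{Door}_D$ is min(D, 2+pD). Define the reduced value $\bar v=v^*-Kp-2$. Readings preserve the expectation of p, so inside the gates $\bar v$ obeys the same Bellman equation as $v^*$. Getting past $u_i$ costs $\min(4,2+4p(k_i))=2+\varphi_i(k)$. Therefore

$$\bar v(T_i;0,k)=w+\varphi_i(k)\qquad(0\le i\le m).$$

From any node, every route to the goal costs at least L, and at least L+K if $u_c$ is blocked. So $\bar v\ge L-2$ at every node, whatever j is.

*Scores.* Start a round at a gate with j = 0. Its reduced cost is L plus the expectation of a *score*, which depends on the choice at P or Q.

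- Continuing scores $\bar v$ of the next node.
- Leaving from Q scores K(1−p).
- Leaving from P scores Kp if p ≤ 1/2, and at least Kp−2 in any case.

Given the first coin reading, the second disagrees with it with probability 2λ, whichever branch is taken. In that case j = 0, and leaving scores 4L.

Otherwise j = ±2. Leaving from P at j = −2, or from Q at j = 2, scores Kq ≤ 0.8L. Call these the *matching exits*. Every other choice at j = ±2 scores at least L−2 > 0.8L.

*The range of values.* Let $U^+$ and $U^-$ be the supremum and infimum of $\bar v(s;0,k)$ over all nodes s and all k. Both are finite. The behavior described in the lemma, together with (2), gives

$$U^+\le\max\big(w+2,\ (1-2\lambda)w+2\lambda U^+\big).$$

Thus $U^+\le w+2<4L$, and continuing is the only optimal choice at j = 0. No score at j = ±2 is below Kq, so

$$U^-\ge\min\big(w,\ (1-2\lambda)w+2\lambda U^-\big),$$

and $U^-\ge w$.

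*The fork.* After "free", only P can offer a matching exit, and after "blocked", only Q can. The values of a and b at j = 0 differ by at most 2. So the branch that can offer a matching exit is better by at least

$$(1-2\lambda)(0.2L-2)-2\lambda\cdot 2\ \ge\ \tfrac58\cdot2-\tfrac34\ >\ 0 .$$

This proves the stated behavior. Each of a and b is reached with probability λ, so

$$\bar v(g;0,\cdot)=(1-2\lambda)w+\lambda\min_{(i,a,b)}E_i\big(\bar v(a;0,\cdot)+\bar v(b;0,\cdot)\big).$$

The bounded functions $\bar v(s;0,\cdot)-w$ therefore solve (1), and so they equal $f_s$. ∎

**Example.** For η = 1/4 we can take L = 20, K = 160 and w = 48. After two agreeing readings, leaving scores 16 and continuing scores at least 18. After two conflicting readings, leaving scores 80 and continuing scores between 48 and 50. The whole computation takes place within that last interval.

### 4.2. Subtraction

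Equations (1) are monotone, but differences of their solutions need not be. A *term* is an expression built from variables and $\varphi_0,\dots,\varphi_m$ by the operations +, −, min and $E_i$. In particular, $z^+=\max(z,0)=z-\min(z,0)$ is a term whenever z is.

**Lemma 3.** *Let $\tau_1,\dots,\tau_d$ be terms of depth at most r in $x_1,\dots,x_d$, where r ≥ 2, and let $\delta=\lambda^r$. The system*

$$x_l=\delta\,\tau_l(x_1,\dots,x_d),\qquad l=1,\dots,d,$$

*has a unique bounded solution on $\mathbb Z^m$, and $|x_l|\le1/2$. One can construct a network in which each $x_l$ equals $f_a-f_b$ for designated nodes a and b.*

*Proof.* By adding zeros, put all leaves of all terms at depth exactly r. Such a term is $2^r$-Lipschitz in its leaves, in the supremum norm. Since $(2\lambda)^r\le1/4$, the system is a contraction. Its solution satisfies $\|x\|\le\frac14\max(\|x\|,2)$, which gives the bound.

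Assign a pair of nodes to every subterm. A leaf $\varphi_i$ gets $(T_i,T_0)$, and a leaf $x_l$ gets the pair of the root of $\tau_l$. Every other subterm gets two new gates. If σ and σ′ have pairs (a, b) and (a′, b′), the options are as follows.

| Subterm | First gate | Second gate |
|---|---|---|
| σ + σ′ | (0, a, a′) | (0, b, b′) |
| σ − σ′ | (0, a, b′) | (0, b, a′) |
| min(σ, σ′) | (0, a, b′), (0, b, a′) | (0, b, b′) |
| $E_i\sigma$ | $(i,a,T_0)$ | $(i,b,T_0)$ |

In each row, the difference of the two new values is λ times the operation applied to the old differences. For the third row this is the identity

$$\min(f_a+f_{b'},\,f_b+f_{a'})-(f_b+f_{b'})=\min(f_a-f_b,\,f_{a'}-f_{b'}).$$

All operations commute with multiplication by a positive constant. The differences at the roots therefore form a bounded solution of the system. ∎

The terms written below do not depend on δ. We may thus write them first and choose r afterwards.

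### 4.3. Running a machine along a clock

A counter machine has finitely many counters and instructions. An instruction does one of three things:

- it increments a counter and jumps;
- it tests a counter, decrements it if it is positive, and jumps according to the test;
- it answers *yes* or *no*, after which the configuration never changes.

We may assume that there is one *yes* instruction and one *no* instruction. Encode a configuration C by a vector e(C), consisting of the indicator of the current instruction followed by the counter values. Write |z| for the sum of the coordinates of z. Then |e(C)| ≥ 1, and one step increases it by at most 1.

One step is given by a vector of terms F(z). To form it, copy the counter coordinates, set the instruction coordinates to zero, and add a contribution for each instruction ℓ.

- An increment of counter c adds $z_\ell$ to c and to the next instruction.
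- A test of c subtracts $\min(z_\ell,z_c)$ from c and adds the same amount to the positive branch. It adds $z_\ell-\min(z_\ell,z_c)$ to the zero branch.
- An answer adds $z_\ell$ to ℓ.

If C′ follows C, then F(βe(C)) = βe(C′) for all β ≥ 0.

The difficulty is that $E_i$ mixes the two neighboring counts, so step t would receive both step t−1 and step t+1. We separate them by using three vectors of variables $B_0,B_1,B_2$ in rotation. The earlier step has the larger amplitude and is used to erase the later one.

Let y be a vector of terms in previously defined variables, called the *seed*. With ν taken modulo 3, set

$$I_\nu=E_iB_\nu,\qquad J_\nu=\big(I_\nu-|I_{\nu+1}|-|y|\big)^+,$$

$$B_0=\delta\big(F(J_2)+y\big),\qquad B_1=\delta F(J_0),\qquad B_2=\delta F(J_1).\tag{3}$$

Here $I_\nu$ and $J_\nu$ are abbreviations, and the scalars are subtracted from every coordinate.

**Lemma 4.** *Suppose that y is bounded. Suppose also that, on each line in direction i, y vanishes for $k_i\ne0$ and equals $\alpha e(C_0)$ at $k_i=0$, where α > 0 and $C_0$ may depend on the line. Let $C_t$ be the configuration t steps after $C_0$. Then the bounded solution of (3) satisfies*

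$$B_{t\bmod 3}=\beta_t\,e(C_t)\quad\text{at }|k_i|=t$$

*for some $\beta_t>0$, and the other two vectors vanish there.*

*Proof.* Let $\pi_t>0$ be the probability that a reading moves $|k_i|$ from t to t−1. Put $\beta_0=\delta\alpha$ and $\beta_t=\delta\pi_t\beta_{t-1}$. The proposed solution is bounded, since

$$\beta_t|e(C_t)|\le\delta^{t+1}(t+1)\,\alpha|e(C_0)|.$$

By uniqueness, it suffices to check that it satisfies (3).

Let t ≥ 1. Then y = 0 and

$$I_{t-1}=\pi_t\beta_{t-1}e(C_{t-1}),\qquad I_t=0,\qquad I_{t+1}=(1-\pi_t)\beta_{t+1}e(C_{t+1}).$$

So $J_{t-1}=I_{t-1}$ and $J_t=0$. Moreover, $\beta_{t+1}\le\delta^2\pi_t\beta_{t-1}$ and $|e(C_{t+1})|\le3|e(C_{t-1})|$. Every coordinate of $I_{t+1}$ is therefore at most $|I_{t-1}|=|I_{t+2}|$, and $J_{t+1}=0$. Equations (3) return $\delta\pi_t\beta_{t-1}e(C_t)$ in vector t mod 3 and zero in the others.

Let t = 0. Then $I_0=I_2=0$ and $|I_1|=\beta_1|e(C_1)|\le2\delta^2|y|$. All $J_\nu$ vanish, and (3) returns $B_0=\delta y$ and $B_1=B_2=0$. ∎

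**The seed.** Seeds come from the value of a single reading, $\Delta_i=\varphi_i-E_i\varphi_i$. The function $\varphi_i$ is constant for $k_i\ge0$ and proportional to $p(k_i)$ for $k_i\le0$. At $k_i=0$ we have $\varphi_i=2$ and $E_i\varphi_i=1+2\eta$. Hence

$$\Delta_i=1-2\eta\ge\tfrac12\ \text{ if }k_i=0,\qquad \Delta_i=0\ \text{ otherwise.}\tag{4}$$

**The answer.** Suppose the machine runs along clock 1. Let o be the *yes* coordinate minus the *no* coordinate of $B_0+B_1+B_2$. Add the equation $A=\delta(o+E_1A)$, whose bounded solution is

$$A=\sum_{s\ge0}\delta^{s+1}E_1^s\,o .$$

Repeated readings reach every value of $k_1$ with positive probability. Therefore, on each line in direction 1,

$$A>0\ \text{ if the machine answers yes},\qquad A<0\ \text{ if it answers no},\qquad A=0\ \text{ if it never answers}.\tag{5}$$

## 5. The limits of optimal planning

### 5.1. Impossibility results

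Counter machines compute all partial recursive functions [4], and there are disjoint recursively enumerable sets that no decidable set separates [5]. We can therefore fix a counter machine M with the following property. Let Y and Z be the sets of inputs t ≥ 1, given in the first counter, on which M answers yes and no. Then no decidable set contains Y and is disjoint from Z.

One clock and the coin suffice to defeat every planner.

**Theorem 2.** *No algorithm outputs an optimal first move for every map with two unknown cells.*

*Proof.* Given t, let $C_0$ be the initial configuration of M on t. Take m = 1 and the seed $\Delta_1e(C_0)$, written by repeated addition. By (4), Lemma 4 applies. Lemma 3 gives a network with nodes a and b such that $A=f_a-f_b$.

Add a gate $g^*$ with options $(0,a,T_0)$ and $(0,b,T_0)$. Apply Lemma 2 and make $g^*$ the start. By (5), only the second option is optimal if t ∈ Y, and only the first if t ∈ Z. The map is computable from t, so an algorithm as in the statement would separate Y from Z. ∎

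A second clock lets the robot's own readings supply the input.

**Theorem 3.** *There is a map with three unknown cells on which no computable policy is optimal.*

*Proof.* Take m = 2. Along clock 2, run the machine that increments one counter forever, starting from zero, with seed $\Delta_2e(C_0)$. By Lemmas 3 and 4, summing its three vectors gives two terms with values

$$\beta_t\quad\text{and}\quad t\beta_t,\qquad\text{where }t=|k_2|.$$

Both values lie in [0, 1/2], and $\beta_t>0$.

Now run M along clock 1. Its seed has $\min(\beta_t,\Delta_1)$ in the initial instruction, $\min(t\beta_t,\Delta_1)$ in the first counter, and zero elsewhere. By (4), this seed vanishes for $k_1\ne0$. At $k_1=0$ it is $\beta_t$ times the encoded initial configuration of M on t. By (5), the sign of A(0, t) therefore gives the answer of M on t.

Form the network and add $g^*$ as before. Add one more gate $g_0$ with the single option $(2,g_0,g^*)$. Apply Lemma 2 and make $g_0$ the start.

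For t ≥ 1, consider t rounds in which every reading of $u_2$ is "blocked". Let the coin readings be (free, blocked) in the first t−1 rounds and (blocked, free) in the last. By Lemma 2, these readings determine one history, which every optimal policy reaches with positive probability. This history is computable from t, and it ends at $g^*$ with j = 0 and k = (0, t).

An optimal policy must then take the second option if t ∈ Y and the first if t ∈ Z. If it were computable, it would separate Y from Z. ∎

In these maps no lookout can be reached after a cell has been tried, and no optimal policy enters an unknown cell twice. So the literal condition of [1, Theorem 7] holds as well: a variable known to have its preferred value is never used again. The robot does, however, make use of earlier favorable readings.

### 5.2. Matching positive results

Neither theorem holds with one cell fewer. The reason is that a robot that is nearly sure about every cell stops exploring.

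**Lemma 5.** *Suppose every unresolved cell has $|k_i|\ge2N$. Then a robot making optimal moves reaches the goal or tries an unresolved cell within N−1 moves.*

*Proof.* Consider any belief state at which all unresolved cells have $|k_i|\ge N$. Let ω be the most likely assignment of statuses. The probability that ω is wrong is some $\varepsilon\le N3^{-N}$. Let d ≤ N−1 be the distance to the goal in ω.

Following a shortest path of ω, and switching to a shortest safe path if it is blocked, costs at most d+εN in expectation. A move that begins no shortest path of ω leads to expected cost at least

$$(1-\varepsilon)(d+1)\ge d+1-\varepsilon N.$$

This is larger, since $2N^23^{-N}<1$. So every optimal move tries an unresolved cell or decreases d by one.

Starting from $|k_i|\ge2N$, this argument applies with the same ω for N−1 moves. ∎

**Theorem 4.** *For maps with one unknown cell, an optimal policy can be found in polynomial time. On any map, $v^*$ is rational and exactly computable at belief states with at most one unresolved cell.*

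*Proof.* With no unresolved cell, $v^*$ is a shortest-path distance. Suppose there is one, with count k, and put R = max(|k|, 2N)+N. By Lemma 5, optimal moves keep the count strictly between −R and R until the cell is tried or the goal is reached.

Forcing the robot onto a safe path at ±R therefore loses nothing. The resulting problem has O(NR) states and rational probabilities of O(R) bits, and linear programming solves it. ∎

With two cells, an optimal robot can visit infinitely many belief states. Those that cause difficulty lie in strips of bounded width along the two axes. We exploit this with the next lemma. Its proof shows that an algorithm exists without telling us which one it is.

**Lemma 6.** *Let $y_1,y_2,\dots$ be real vectors of bounded dimension, computable to any accuracy uniformly in t. Let $\mathcal H_t$ be a finite list of rational affine functions, computable from t. There is an algorithm that, given s, returns some t ≥ s and the exact sign at $y_t$ of every function in $\mathcal H_t$.*

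*Proof.* Let $r_t$ be the dimension of the span of those members of $\mathcal H_t$ that vanish at $y_t$. These integers are bounded. Let $r=\liminf r_t$, and choose $t_0$ such that $r_t\ge r$ for all $t\ge t_0$. The two integers r and $t_0$ are built into the algorithm.

The algorithm works on all $t\ge\max(s,t_0)$ in parallel, with increasing accuracy. Whenever it certifies that a function is nonzero at $y_t$, it records the sign and removes the function from $\mathcal H_t$. It stops when, for some t, the remaining functions span a space of dimension at most r. This must happen, because $r_t=r$ for infinitely many t.

The remaining functions include all those that vanish at $y_t$, and the latter span a space of dimension at least r. The two spans are therefore equal, so every remaining function vanishes at $y_t$. ∎

**Theorem 5.** *Every map with two unknown cells has a computable optimal policy.*

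*Proof.* Fix the map. We show that the set of optimal moves is a computable function of the belief state. Call a non-goal state *central* if both cells are unresolved and $\min_i|k_i|<2N$.

At non-central states we can compute $v^*$ and the optimal moves exactly. If a cell is resolved, this follows from Theorem 4. If both counts have absolute value at least 2N, Lemma 5 shows that a lookahead of N moves is exact. The lookahead uses Theorem 4 once a cell is tried and a safe path at depth N.

Define the *level* of a central state as $\max_i|k_i|$. Each level contains at most $16N^2$ states. Let $y_t$ be the vector of values $v^*$ at level t. By Lemma 1, it is computable to any accuracy.

Call the finitely many central states of level below t *inner*. A move out of the inner states leads to level t or to a non-central state. Consider every rule μ that assigns a move to each inner state and leaves the inner states with probability one. Charge $v^*$ at the state where it leaves. The expected cost from an inner state X is then $c_{\mu,X}(y_t)$, where $c_{\mu,X}$ is a rational affine function obtained by solving a linear system.

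We have $c_{\mu,X}(y_t)\ge v^*(X)$, with equality for all X exactly when μ uses only optimal moves. Every rule that uses only optimal moves is among those considered, because its expected cost is finite. So the signs of the differences $c_{\mu,X}-c_{\mu',X}$ at $y_t$ identify these rules, and with them the optimal moves at all inner states.

Let $\mathcal H_t$ be the list of these differences. Given a central state, apply Lemma 6 with s greater than its level. ∎

The program in Theorem 5 depends only on the map and the two integers r and $t_0$. By Theorem 2, no algorithm can always find suitable integers from the map.

## 6. Extension to uncertainty in actuation

A *slippery edge* costs 1 and has an intended head and an alternative head. It touches no unknown cell. With probability η the robot slips to the alternative head, and it sees where it lands. Not slipping is the preferred outcome.

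In place of (M1), we require that some policy that tries no unknown cell reaches the goal with probability one from every vertex. The proof of Theorem 1 still covers readings and attempts to enter cells. The value $v^*$ can still be approximated as in Lemma 1, using the best such policy in place of a safe path. With no unknown cells the problem is finite, and linear programming solves it.

Slips can do the work of the coin, which saves one cell.

**Theorem 6.** *For maps with lookouts and slippery edges, the following hold.*

1. *Every map with one unknown cell has a computable optimal policy.*
2. *No algorithm outputs an optimal first move for every map with one unknown cell and clear preferences.*
3. *Some map with two unknown cells and clear preferences has no computable optimal policy.*
4. *It is undecidable whether a map with one unknown cell has clear preferences.*

*Proof.* For part 1, the states at which the cell is resolved form finite problems and have computable rational values. Call all other non-goal states central. Each level has at most 2N states, so the proof of Theorem 5 applies.

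For parts 2 and 3, we realize a network with only m unknown cells. Choose L ≥ 20 such that

$$w=\frac{L(1+20\eta)}{1-2\lambda}$$

is an integer. Then w ≤ 9.6L. Build the terminals as in Lemma 2, with the goal in place of $\mathrm{Door}_K$.

For an option (i, a, b), take a path of L−2 edges, the first of which is a lookout for $u_i$ if i ≠ 0. Follow it by a binary tree of slippery edges of depth two, inserting a path of 10L edges after every slip. The robot ends at a if only the first edge slips, at b if only the second slips, and at the goal otherwise.

A round has expected cost L(1+20η) = (1−2λ)w, and it reaches each of a and b with probability λ. Hence $v^*-w$ solves (1) at the nodes.

All leaves of the tree thus have values in [0, w+2], which is contained in [0, 10L]. At any slippery edge, slipping adds exactly 10L to the expected cost of reaching a leaf, and it lowers the expected leaf value by at most 10L. So preferences are clear. The proofs of Theorems 2 and 3 now apply, with slips in place of coin readings.

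For part 4, take the map built from t in part 2. Replace the start $g^*$ by a vertex whose only move is a slippery edge, with intended head a and alternative head b, where $A=f_a-f_b$. Preferences are clear exactly when A(0) ≤ 0. By (5), this holds exactly when t ∉ Y, and Y is undecidable. ∎

## 7. Related work

With perfect sensing, navigation with unknown blockages is the Canadian traveller problem [6]. Its stochastic version is PSPACE-complete [7], and it has been studied with remote sensing [8]. Its belief space is finite. PPCP [1] and its bounded-suboptimal successor [9] work in this finite setting.

Madani, Hanks and Condon [10] proved undecidability for general POMDPs, including discounted ones. Their reductions use probabilistic automata, in which the hidden state keeps changing. Our hidden state is at most three bits that never change. Models with a static hidden state are known as multiple-environment MDPs. Raskin and Sankur [11] gave qualitative and approximation algorithms for two environments. Part 2 of Theorem 6 shows that choosing an exactly optimal action for expected cost is impossible already with two environments.

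Nachbar and Zame [12] found uncomputable best responses in discounted repeated games, and Leike and Hutter [13] studied the computability of optimal agents in general environments. In those settings the opponent or environment may itself be an arbitrary program. Ours is a finite graph with a memoryless sensor.

The closest work in technique is that of Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [14]. They proved that finite-horizon value iteration is EXPTIME-complete by simulating counter programs with monotone operations. Lemma 3 and the map F follow that idea, using the standard closure properties of differences of convex functions [15]. In our setting there is no horizon to count the steps and, before Section 6, no random motion. Lemmas 4 and 2 supply these.

Several smaller ideas are also borrowed. The pair of conflicting readings is von Neumann's fair coin [16]. Labeling a wave modulo 3 to record its direction is a familiar device from maze routing and cellular automata. Theorem 4 resembles Wald's sequential test [17]. Lemma 6 combines the use of a known rank in computable linear algebra [18] with a limit argument like the one in Meyer's theorem on sequences of bounded complexity [19].

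## 8. Discussion and future work

Our impossibility results rest on very small differences in expected cost. By Lemma 1, they do not stand in the way of a planner that accepts a tolerance. They show that an extension of PPCP to these noisy problems must accept one, or restrict the maps further.

The constructions use one-way edges and readings that come with moves. We do not know what happens on undirected maps, or for sensors whose two kinds of error have different probabilities. We have also not settled whether the optimal cost can be compared exactly with a given rational number, since our reductions compare two optimal costs with each other.

## 9. Conclusions

On the directed navigation maps studied here, clear preferences survive sensor noise, but the guarantee of finding an optimal policy does not. That guarantee extends to one unknown cell and fails at two. Computable optimal policies exist up to two cells and can fail to exist at three. Uncertainty in actuation lowers both thresholds by one.

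## References

[1] M. Likhachev, A. Stentz, Probabilistic planning with clear preferences on missing information, Artificial Intelligence 173 (2009) 696–721.

[2] R.E. Strauch, Negative dynamic programming, Annals of Mathematical Statistics 37 (1966) 871–890.

[3] D.P. Bertsekas, J.N. Tsitsiklis, An analysis of stochastic shortest path problems, Mathematics of Operations Research 16 (1991) 580–595.

[4] M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[5] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[6] C.H. Papadimitriou, M. Yannakakis, Shortest paths without a map, Theoretical Computer Science 84 (1991) 127–150.

[7] D. Fried, S.E. Shimony, A. Benbassat, C. Wenner, Complexity of Canadian traveler problem variants, Theoretical Computer Science 487 (2013) 1–16.

[8] Z. Bnaya, A. Felner, S.E. Shimony, Canadian traveler problem with remote sensing, in: Proceedings of IJCAI, 2009.

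[9] I. Chatterjee, T. Kusnur, M. Likhachev, Fast bounded suboptimal probabilistic planning with clear preferences on missing information, in: Proceedings of SoCS, 2021, pp. 37–45.

[10] O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003) 5–34.

[11] J.-F. Raskin, O. Sankur, Multiple-environment Markov decision processes, in: Proceedings of FSTTCS, 2014.

[12] J.H. Nachbar, W.R. Zame, Non-computable strategies and discounted repeated games, Economic Theory 8 (1996) 103–122.

[13] J. Leike, M. Hutter, On the computability of Solomonoff induction and AIXI, Theoretical Computer Science 716 (2018) 28–49.

[14] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, M. Shirmohammadi, On the complexity of value iteration, in: Proceedings of ICALP, 2019.

[15] P. Hartman, On functions representable as a difference of convex functions, Pacific Journal of Mathematics 9 (1959) 707–713.

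[16] J. von Neumann, Various techniques used in connection with random digits, National Bureau of Standards Applied Mathematics Series 12 (1951) 36–38.

[17] A. Wald, Sequential Analysis, Wiley, 1947.

[18] M. Ziegler, V. Brattka, Computability in linear algebra, Theoretical Computer Science 326 (2004) 187–211.

[19] D.W. Loveland, A variant of the Kolmogorov concept of complexity, Information and Control 15 (1969) 510–526.
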